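# On the representation of convex functions as smooth sup-functions

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The inexact proximal bundle method of Chua and Lin minimizes the maximum, over a compact convex index set of finite dimension, of a convex-concave function that is twice differentiable in its convex variable. We ask which closed convex functions with an open domain can be written in this way. For once differentiable representations, we give a necessary and sufficient condition in terms of affine minorants. We show that a function of $n$ variables that is affine on no half-line has a twice differentiable representation with an index set of dimension $n+1$, and that this bound is optimal for $n\ge2$. Every finite convex function of polynomial growth also has a twice differentiable representation. Finally, we give an explicit finite convex function on $\mathbb R^5$ that has no representation, even a once differentiable one. Such functions exist below every superpolynomial growth rate.

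## 1. INTRODUCTION

Let $\mathbb E$ be a Euclidean space of dimension $n$. Throughout, $f$ is a closed proper convex function on $\mathbb E$ whose domain $D$ is open. We consider identities

$$\text{(Sup)}\qquad f(x)=\max_{w\in\mathcal W}f_w(x)\qquad(x\in\mathbb E)$$

subject to the following requirements.

(a) The index set $\mathcal W\subseteq\mathbb R^p$ is convex and compact.

(b) Each $f_w$ is a closed convex function with domain $D$.

(c) For $x\in D$, the value $f_w(x)$ is concave and continuous in $w$.

(d) Each $f_w$ is twice differentiable on $D$, and $\nabla f_w(x)$ is jointly continuous in $(x,w)$.

We call such an identity a *representation of $f$ in $\mathbb R^p$*. If the word "twice" is deleted from (d), we call it a *$C^1$ representation*.

Chua and Lin [3] developed an inexact proximal bundle method for functions that come with a representation. Their model of $f$ is the maximum over a small convex subset of $\mathcal W$. In this paper, we ask how much (a)–(d) say about $f$ itself. Does every closed convex function with an open domain have a representation, and how large must $p$ be?

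**1.1. Representations of convex functions.** Fenchel duality writes $f$ as the supremum of $\langle s,x\rangle-f^\sharp(s)$ over the domain of the conjugate $f^\sharp$. That index set is bounded only if $f$ is finite and globally Lipschitz. On a compact subset of $D$, a compact convex set of affine minorants suffices, so there is no local obstruction to (Sup). Local representations by compact families of smooth functions, without concavity in the index, are the subject of Rockafellar's theory of lower-$C^2$ functions [11].

Smooth convex-concave representations also underlie the methods of Nesterov [9] and Nemirovski [8]. Juditsky and Nemirovski [4] give a calculus of conic representations of convex-concave functions. In these works, as in [3], the convex-concave function is part of the data. We know of no earlier result on the global existence question.

Our construction of representations is a conjugate, parameter-dependent variant of the convex extension formula of Azagra, Le Gruyer and Mudarra [2]. They take the convex envelope of an infimum of paraboloids; see also [6] on the differentiability of such envelopes. Here we must in addition retain concavity in a bounded parameter of finite dimension.

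**1.2. Maps taking lines into hyperplanes.** The obstruction that we find is geometric. For suitable $f$, a representation produces a map from a planar domain to $\mathbb R^{p+2}$ that sends every line into a hyperplane. Timorin [14] studied sufficiently smooth maps of this kind, called planarizations, and showed in the nondegenerate case that the hyperplane depends rationally on the line. Our maps are only Borel measurable and may be degenerate. We prove a rationality theorem in this generality, and the last step of its proof follows Timorin's idea.

**1.3. Contributions and organization.** Our contribution is threefold.

First, we characterize the functions with a $C^1$ representation in $\mathbb R^p$, for each $p$ (Theorem 2.1). The supporting affine functions must carry bounded labels in $\mathbb R^p$, with a closed graph, such that among those supporting $f$ at any one point the slope is an affine function of the label. A quantitative form of this condition gives all of (a)–(d) (Theorem 2.2).

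Second, we obtain representations for two large classes. If $f$ is affine on no half-line, then $p=n+1$ suffices, and for $n\ge2$ this cannot be lowered (Theorem 3.1). If $f$ is finite and grows at most polynomially, then some $p$ suffices (Theorem 3.2).

Third, we show that the finite convex function

$$x\in\mathbb R^5\mapsto\max_{0\le\theta\le1,\ y\ge0}e^{y}\left(x_1+x_2\theta+x_3\theta^2+x_4y+x_5\theta y-y^2\right)$$

has no $C^1$ representation in any $\mathbb R^p$. The polynomial growth assumption above cannot be replaced by any superpolynomial bound. Moreover, no single $p$ serves all finite semialgebraic convex functions on $\mathbb R^5$ (Theorem 4.1).

These results occupy Sections 2, 3 and 4, respectively. Section 5 concludes, and Appendix A contains the proof of Theorem 2.2.

**1.4. Notations and terminology.** We write $\mathbb B$ for the closed unit ball of $\mathbb R^p$, and $t_+=\max\{t,0\}$. A function of $(x,w)$ is *convex-concave* if it is convex in $x$ and concave in $w$. If such a function is finite on a product of open convex sets and differentiable in $x$, then both it and its gradient in $x$ are jointly continuous [10, Theorems 35.1 and 25.7].

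A property holds for *generic* elements of an open set if it holds on a residual subset. We use the Kuratowski–Ulam theorem [5, Theorem 8.41]: generic sections of a residual subset of a product of Euclidean spaces are residual. All projectors are orthogonal.

## 2. A criterion for representability

In this section, we reduce the existence of representations to a question about affine maps.

**2.1. Labellings.** We identify $(s,q)\in\operatorname{epi}f^\sharp$ with the affine minorant $\langle s,\cdot\rangle-q$ of $f$. For $z\in D$, set

$$a_z(s)=\langle s,z\rangle-f(z),\qquad \Delta_z(s,q)=q-a_z(s)\ge0 .$$

Thus $\Delta_z$ is the gap between $f$ and the minorant at $z$. Since $f$ is bounded near $z$, there is a constant $C_z$ with

$$\text{(2.1)}\qquad 1+\|s\|+|q|\le C_z\,(1+\Delta_z(s,q))\quad\text{on }\operatorname{epi}f^\sharp .$$

A *labelling of $f$ in $\mathbb R^p$* is a closed set $\Gamma\subseteq\mathbb R^p\times\operatorname{epi}f^\sharp$ with the following properties.

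(**L1**) The labels, that is, the first components $w$ of points $(w,s,q)\in\Gamma$, form a bounded set.

(**L2**) If $z\in D$ and $s\in\partial f(z)$, then $(w,s,f^\sharp(s))\in\Gamma$ for some $w$.

(**L3**) For each $z\in D$, there is an affine map $A_z:\mathbb R^p\to\mathbb E$ such that $s=A_zw$ whenever $(w,s,q)\in\Gamma$ and $\Delta_z(s,q)=0$.

The labelling is *sharp* if, for each $z\in D$, the map $A_z$ can be chosen so that $\|s-A_zw\|$ is at most a constant multiple of $\Delta_z(s,q)$ on $\Gamma$. No uniformity in $z$ is required.

**Lemma 2.1.** *Let $\Gamma'\subseteq\mathbb R^p\times\operatorname{epi}f^\sharp$ be closed with bounded labels, and suppose that $\Delta_z$ has no zero on $\Gamma'$. For every affine map $A$, there is $C$ such that $\|s-Aw\|\le C\Delta_z(s,q)$ on $\Gamma'$.*

*Proof.* By (2.1), $\Delta_z$ has compact sublevel sets on $\Gamma'$, so it is bounded away from zero there. Now apply (2.1) again. $\square$

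**Proposition 2.1.** *If $f$ has a $C^1$ representation in $\mathbb R^p$, then it has a labelling in $\mathbb R^p$.*

*Proof.* Let $\Gamma$ consist of all $(w,s,q)$ with $w\in\mathcal W$ and $\langle s,\cdot\rangle-q\le f_w$. It is closed and satisfies **L1**. For $(s,q)\in\operatorname{epi}f^\sharp$, the minimax theorem [12] gives

$$\max_{w\in\mathcal W}\inf_{x\in D}\{f_w(x)-\langle s,x\rangle+q\}=\inf_{x\in D}\{f(x)-\langle s,x\rangle+q\}\ge0,$$

which proves **L2**.

Fix $z\in D$, and consider the convex set $\mathcal W_z=\{w\in\mathcal W:f_w(z)=f(z)\}$. Let $w_0,w_1\in\mathcal W_z$, $t\in[0,1]$ and $w_t=(1-t)w_0+tw_1$. The function $f_{w_t}-(1-t)f_{w_0}-tf_{w_1}$ is nonnegative on $D$ and vanishes at $z$, so its gradient vanishes at $z$. Hence $w\mapsto\nabla f_w(z)$ is affine on $\mathcal W_z$ and extends to an affine map $A_z$. If $(w,s,q)\in\Gamma$ and $\Delta_z(s,q)=0$, then $w\in\mathcal W_z$ and $s=\nabla f_w(z)=A_zw$. $\square$

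**2.2. The construction of a representation.** Let $\Gamma$ be a labelling, scaled so that all labels lie in $\mathbb B$. For $\epsilon\in[-1,1]$ and $t\ge0$, put

$$\varphi_\epsilon(t)=\sqrt{1+(t-\epsilon)_+^2}-\sqrt{1+(-\epsilon)_+^2}.$$

Then $0\le\varphi_\epsilon(t)\le t$ and $\varphi_{-1}(t)\ge t/\sqrt2$, and $\varphi_\epsilon(t)>0$ exactly when $t>\epsilon_+$. The function $s\mapsto\varphi_\epsilon(\|s\|)$ is convex, and its Hessian is positive definite wherever its value is positive.

For an affine map $A:\mathbb R^p\to\mathbb E$, let $\|A\|=\max_{w\in3\mathbb B}\|Aw\|$. Consider the functions

$$\text{(2.2)}\qquad h(s,w)=a_z(s)+c\,\varphi_\epsilon(\|s-Aw\|),\qquad z\in D,\quad|\epsilon|\le1,\quad0\le c\le(1+\|A\|)^{-2}.$$

We call $h$ *admissible* if $h(s,w)\le q$ on $\Gamma$ and $h(s,w)\le f^\sharp(s)+1$ on $\mathbb E\times3\mathbb B$.

**Lemma 2.2.** *Let $z\in D$, $A=A_z$ and $\epsilon\in(0,1]$. Then (2.2) is admissible for all small $c>0$. If $\Gamma$ is sharp, this also holds for $\epsilon=-1$.*

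*Proof.* The second inequality follows from (2.1). For the first, apply Lemma 2.1 to the part of $\Gamma$ on which $\|s-A_zw\|\ge\epsilon$; elsewhere $h=a_z$. For $\epsilon=-1$, use sharpness instead. $\square$

Let $H$ be the supremum of the admissible functions, and define

$$F(x,w)=\sup_s\{\langle s,x\rangle-H(s,w)\}\qquad(w\in3\mathbb B).$$

The function $H$ is closed and jointly convex, so $F$ is convex-concave and closed in $x$. Since $c=0$ is allowed,

$$\text{(2.3)}\qquad f^\sharp\le H(\cdot,w)\le f^\sharp+1,\qquad f-1\le F(\cdot,w)\le f .$$

Moreover, $H\le q$ on $\Gamma$, so **L2** gives $\max_{w\in\mathbb B}F(\cdot,w)=f$.

**Lemma 2.3.** *For each $w\in3\mathbb B$, the function $F(\cdot,w)$ is differentiable on $D$.*

*Proof.* We fix $w$ and suppress it in $F$, $H$ and $h$. Suppose that $\partial F(x)$ contains a nondegenerate segment $S$ with midpoint $\bar s$. The affine function $b(s)=\langle s,x\rangle-F(x)$ satisfies $b\le H$, with equality on $S$.

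Fix $s^\circ$ in the relative interior of $\operatorname{dom}f^\sharp$. For $j\ge2$, choose an admissible $h_j$ with $h_j-b\ge-1/j$ at the point $(1-1/j)\bar s+s^\circ/j$. By convexity,

$$(1-1/j)(h_j-b)(\bar s)+(1/j)(h_j-b)(s^\circ)\ge-1/j .$$

We also have $(h_j-b)(\bar s)\le0$ and $h_j(s^\circ)\le H(s^\circ)<\infty$. It follows that $h_j(s^\circ)\ge b(s^\circ)-1$ and $h_j(\bar s)\to b(\bar s)$.

Write $h_j=a_{z_j}+\pi_j$ as in (2.2). Along a subsequence, $\pi_j$ converges pointwise to a function $\pi=c\varphi_\epsilon(\|\cdot-Aw\|)$. Indeed, if the affine maps are unbounded, the restriction on $c$ yields the limit $\pi=0$.

The affine functions $a_{z_j}$ are then bounded below at $s^\circ$. They are also bounded above, by $f^\sharp$, on a relative neighborhood of $s^\circ$. A further subsequence therefore converges on the affine hull of $\operatorname{dom}f^\sharp$. Extend its limit to an affine function $a$ on $\mathbb E$, and note that $a\le f^\sharp$ everywhere.

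The convex function $a+\pi$ is at most $b$ on $S$ and equals $b$ at $\bar s$. Hence it equals $b$ on $S$, and $\pi$ is affine on $S$. As $\pi$ is strictly convex where it is positive, it vanishes on $S$. Thus $a=b=H\ge f^\sharp\ge a$ on $S$.

Consequently, $z=\nabla a$ is a subgradient of $f^\sharp$ at every point of $S$. So $z\in D$ and $a_z=f^\sharp=H$ on $S$. Lemma 2.2 now forces $\|s-A_zw\|\le\epsilon$ for all $s\in S$ and all $\epsilon\in(0,1]$, a contradiction. $\square$

**Theorem 2.1.** *The function $f$ has a $C^1$ representation in $\mathbb R^p$ if and only if it has a labelling in $\mathbb R^p$.*

*Proof.* Necessity is Proposition 2.1. For sufficiency, take $\mathcal W=\mathbb B$ and $f_w=F(\cdot,w)$. The continuity requirements follow from Lemma 2.3 and Section 1.4. $\square$

**Theorem 2.2.** *If $f$ has a sharp labelling in $\mathbb R^p$, then it has a representation with $\mathcal W=\mathbb B$.*

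The proof smooths $F$ on the set where $F<f$, and is given in Appendix A.

## 3. Application to two classes of convex functions

**3.1. Functions that are affine on no half-line.** This class contains every $f$ that is strictly convex, has a bounded domain, or satisfies $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

**Theorem 3.1.** *If $f$ is affine on no half-line contained in $D$, then $f$ has a representation in $\mathbb R^{n+1}$. For each $n\ge2$, some finite function of this kind has no $C^1$ representation in $\mathbb R^n$.*

*Proof.* If $s\in\partial f(D)$, then $f$ is affine on the nonempty closed convex set $\partial f^\sharp(s)$, which must therefore be bounded. Thus $s$ lies in $D^\sharp=\operatorname{int}\operatorname{dom}f^\sharp$ [10, Theorem 23.4]. By [10, Theorem 24.7], $\partial f$ takes compact subsets of $D$ to compact subsets of $D^\sharp$, and $\partial f^\sharp$ does the reverse.

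Choose compact sets $K_1\subseteq K_2\subseteq\cdots$ with union $D$ such that $\partial f^\sharp(\partial f(K_j))\subseteq\operatorname{int}K_{j+1}$. Put $K_0=\emptyset$, $T_j=K_j\setminus\operatorname{int}K_{j-1}$ and $S_j=\partial f(T_j)$. The compact sets $S_j$ form a locally finite family in $D^\sharp$, and $S_i\cap S_j=\emptyset$ if $|i-j|\ge2$.

Let $l_0,\dots,l_n$ be linear forms on $\mathbb E$, any $n$ of which are independent. Choose $\epsilon_{ij}>0$ such that $\epsilon_{ij}|l_i|\le1$ on $S_j$ and

$$\epsilon_{i,j+1}=\epsilon_{ij}\quad\text{unless }j\equiv2i\pmod{2n+2}.$$

This is possible because each required block of equal values is finite. Put $M_js=(\epsilon_{ij}l_i(s))_{i=0}^n$. Three consecutive maps $M_j$ agree in at least $n$ components, so they have a common linear left inverse.

Let $\Gamma$ be the closure of the union of the sets $\Gamma_j=\{(M_js,s,f^\sharp(s)):s\in S_j\}$. It satisfies **L1** and **L2**. For $z\in T_j$, let $A_z$ be a common left inverse of the $M_i$ with $|i-j|\le1$. Then $s=A_zw$ on these $\Gamma_i$. On the closure of the union of the remaining ones, $\Delta_z$ has no zero, by local finiteness. Lemma 2.1 shows that $\Gamma$ is a sharp labelling, and Theorem 2.2 applies.

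For the lower bound, we use the classical rigidity of liftings of simple tilings; cf. [1]. Let $\Lambda$ be the product of the planar hexagonal lattice and $\mathbb Z^{n-2}$. Let $f$ be the conjugate of

$$g(s)=\max_{z\in\Lambda}\{\langle s,z\rangle-\tfrac12\|z\|^2\}=\tfrac12\|s\|^2-\tfrac12\operatorname{dist}(s,\Lambda)^2 .$$

Then $f-\frac12\|\cdot\|^2$ is bounded, so $f$ is finite and affine on no half-line. For $z\in\Lambda$, the set $\partial f(z)$ contains the Voronoi cell of $z$.

Suppose that $f$ has a labelling in $\mathbb R^n$. Each $A_z$ with $z\in\Lambda$ is onto, hence bijective. So $(s,g(s))$ has a unique label $w(s)$, equal to $A_z^{-1}s$ on the closed cell of $z$. On $\mathbb R^2\times\{0\}$, each component of $w$ is therefore bounded and affine on every closed hexagon.

Across the edge between the hexagons of $z$ and $z'$, the gradient of this component jumps by $\kappa(z-z')$ for some scalar $\kappa$. The three jumps around a vertex sum to zero, which forces their three scalars to agree. Hence $\kappa$ is the same for all edges, and the component is $\kappa g$ plus an affine function. Being bounded, it is constant. This contradicts the injectivity of $w$ on a cell, and Proposition 2.1 completes the proof. $\square$

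**3.2. Functions of polynomial growth.**

**Theorem 3.2.** *If $f(x)\le C(1+\|x\|)^k$ on $\mathbb E$ for an integer $k\ge1$, then $f$ has a representation in $\mathbb R^p$ with $p=\binom{n+k}{k}-1$.*

*Proof.* For $(s,q)\in\operatorname{epi}f^\sharp$, put $Q=q+f(0)+1\ge1$. Evaluating $\langle s,x\rangle-q\le f(x)$ at $x=Q^{1/k}s/\|s\|$, when $s\ne0$, gives $\|s\|^k\le C'Q^{k-1}$. In multi-index notation, the map

$$w(s,q)=Q^{1-k}\,(s^\beta)_{1\le|\beta|\le k}$$

is therefore bounded and continuous on $\operatorname{epi}f^\sharp$. Its graph $\Gamma$ is closed and satisfies **L1** and **L2**.

Fix $z$, and put

$$t=\frac{a_z(s)+f(0)+1}{Q}=1-\frac{\Delta_z(s,q)}{Q}.$$

The first expression shows that $t^{k-1}s=A_zw(s,q)$ for a linear map $A_z$. Both $\|s\|/Q$ and $t$ are bounded on $\operatorname{epi}f^\sharp$. Hence $\|s-A_zw\|=\|s\|\,|1-t^{k-1}|$ is at most a constant multiple of $\Delta_z(s,q)$, and Theorem 2.2 applies. $\square$

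**3.3. Convex conic programming.** For a convex cone program with objective $h$, the unconstrained reformulation in [3, Section 1.1] minimizes

$$\text{(3.1)}\qquad(z,y)\mapsto\max_{w\in\mathcal W_e}\alpha\langle-z-\mathcal A^*(y),w\rangle+h^\sharp(z)+b^Ty,$$

where $\mathcal W_e$ is a compact base of the cone. With the index set $\mathcal W_e$, requirement (d) asks that $h^\sharp$ be twice differentiable. A larger index set removes this restriction in the following cases.

**Corollary 3.1.** *Let $h$ be closed, proper and convex. Suppose either that $h$ is finite and $\operatorname{dom}h^\sharp$ is open, or that $h\ge c\|\cdot\|^\gamma-C$ with $c>0$ and $\gamma>1$. Then (3.1) has a representation.*

*Proof.* In the first case, every $\partial h(x)$ is bounded, so $h^\sharp$ is affine on no half-line. In the second, $h^\sharp$ is finite and of polynomial growth. Represent $h^\sharp$ by Theorem 3.1 or 3.2, and use the index set $\mathcal W_e\times\mathbb B$. $\square$

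## 4. Convex functions without a representation

In this section, *points* are pairs $v=(\theta,y)$, and *lines* are nonvertical. The line $y=\alpha+\lambda\theta$ is identified with $L=(\alpha,\lambda)$. A *flag* is a pair $(v,L)$ with $v\in L$, with coordinates $(\theta,L)$. A *box* is a set $J\times\mathcal L$ of flags, where $J$ is an open interval and $\mathcal L$ is an open set of lines, both nonempty.

The exchange $(\theta,y)\leftrightarrow(\lambda,-\alpha)$ preserves incidence. Every statement below therefore has a dual, with points and lines interchanged.

**4.1. Spans along lines.** Let $Z$ be a residual set of points. Call $L$ *good* if $Z\cap L$ is dense in $L$. By the Kuratowski–Ulam theorem, generic lines are good. The same theorem shows that generic lines through *any* given point are good: use $\theta$ and the slope as coordinates off the vertical through that point.

Let $X$ be a continuous matrix-valued function on $Z$. For an open interval $J$ and a good line $L$, let $X(J,L)$ be the sum of the ranges of $X(v)$ over all $v\in Z\cap L$ with $\theta\in J$.

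**Lemma 4.1.** *For every nonempty open set $\mathcal B$ of flags, there are an integer $r$ and a box $J\times\mathcal L\subseteq\mathcal B$ with the following properties.*

(1) *Every good $L\in\mathcal L$ has $\dim X(J,L)\le r$. Those with equality form a relatively open set $\mathcal G$ of good lines, on which $X(J,\cdot)$ is continuous.*

(2) *For generic $L$, we have $\dim X(J',L)\ge r$ for every nonempty open interval $J'$ with $J'\times\{L\}\subseteq\mathcal B$.*

*Proof.* If good lines $L_k$ converge to a good line $L$, then every point of $Z\cap L$ is a limit of points of $Z\cap L_k$. So $\dim X(J,\cdot)$ is lower semicontinuous on good lines, and $X(J,\cdot)$ is continuous where its dimension is locally constant. Choose $r$ least such that the bound in (1) holds for some box in $\mathcal B$. This gives (1).

Let $J'$ have rational endpoints, and consider the open set of lines with $\overline{J'}\times\{L\}\subseteq\mathcal B$. Among its good lines, those with $\dim X(J',L)<r$ form a relatively closed set. This set has empty relative interior by the choice of $r$, so it is nowhere dense. Taking the union over $J'$ proves (2). $\square$

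**4.2. A rationality theorem.** We use two standard facts about the Sobolev spaces $H^\sigma$, $\sigma\ge0$.

* If $g\in H^\sigma(\mathbb R^2)$ has compact support, then its Radon transform $\mathcal Rg(\alpha,\lambda)=\int g(\theta,\alpha+\lambda\theta)\,d\theta$ belongs to $H^{\sigma+1/2}_{loc}$ [7, Section II.5].
* A smooth function of a continuous map in $H^\sigma_{loc}$ belongs to $H^\sigma_{loc}$ [13, Chapter 13, Section 10]. In particular, this applies to the projector onto the range of a positive semidefinite matrix function of constant rank.

**Proposition 4.1.** *Let $Z$ be a residual set of points, and let $u:Z\to\mathbb R^m$ be continuous. Every nonempty open set $O$ of points contains a nonempty open set $O'$ for which there are an $m\times m$ polynomial matrix $R(\alpha,\lambda)$ and a nonzero polynomial $b(\alpha,\lambda)$ such that*

(1) *$R(L)u(v)=b(L)u(v)$ for all $v\in Z\cap O'$ and all $L\ni v$;*

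(2) *the range of $R(L)$ is the span of $u(Z\cap O'\cap L)$ for generic $L$ meeting $O'$.*

*The degrees of $R$ and $b$ are bounded in terms of $m$ alone.*

*Proof.* The map $u$ itself need not be smooth anywhere. We enclose it in a field of subspaces that is.

*Step 1: a field of subspaces.* Apply Lemma 4.1 to $X=u$ and the flags whose point lies in $O$. We obtain $r$, $J\times\mathcal L$ and $\mathcal G$. Write $\Sigma(L)=u(J,L)$. Generic $L\in\mathcal L$ lie in $\mathcal G$ and satisfy $u(J',L)=\Sigma(L)$ for every open subinterval $J'$ of $J$.

Next, apply the dual lemma to the set of flags $J\times\mathcal L$ and the projector onto $\Sigma(L)^\perp$. This projector is defined on $\mathcal G$, and we extend it by zero outside $\overline{\mathcal L}$. We obtain an integer $r'$, an open interval $I$ and an open set $V\subseteq O$, such that every flag with $v\in V$ and $\lambda\in I$ lies in $J\times\mathcal L$.

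For $v$ in a residual subset $V_0\subseteq Z$ of $V$, the set $\mathcal G$ is dense among the lines through $v$ with slope in $I$, and

$$\text{(4.1)}\qquad\sum\{\Sigma(L)^\perp:\ v\in L\in\mathcal G,\ \lambda\in I'\}$$

is a subspace of dimension $r'$ that does not depend on the open subinterval $I'$ of $I$. Let $P(v)$ be its orthogonal complement. Then

$$\text{(4.2)}\qquad u(v)\in P(v)\subseteq\Sigma(L)\qquad(v\in V_0,\ v\in L\in\mathcal G,\ \lambda\in I).$$

Until the last paragraph of the proof, all lines have slope in $I$.

*Step 2: continuity.* Fix $v^*\in V_0$ and lines $L_1,\dots,L_t\in\mathcal G$ through it with $\sum_i\Sigma(L_i)^\perp=P(v^*)^\perp$. Let $v$ be any point sufficiently close to $v^*$. There are good lines $L_i'$ through $v$ so close to $L_i$ that $L_i'\in\mathcal G$ and $\dim\sum_i\Sigma(L_i')^\perp\ge r'$.

If $v_k\in V_0$ tends to $v$, choose $L_{ik}\in\mathcal G$ through $v_k$ tending to $L_i'$. Let $T_k$ be the sum over $i$ of the projectors onto $\Sigma(L_{ik})^\perp$. Its range lies in $P(v_k)^\perp$, so its rank is at most $r'$. The limit of $T_k$ is the corresponding sum for the $L_i'$, which has rank at least $r'$. Hence $P(v_k)^\perp$ converges to $\sum_i\Sigma(L_i')^\perp$.

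Thus $P$ has a limit along $V_0$ at every point near $v^*$. After shrinking $V$, it extends continuously to $V$.

For $L$ meeting $V$, put $\bar\Sigma(L)=\sum_{v\in L\cap V}P(v)$. By (4.2) and continuity,

$$\text{(4.3)}\qquad\sum_{v\in S}P(v)=\Sigma(L)\quad\text{for generic }L\text{ and every open segment }S\subseteq L\cap V .$$

By lower semicontinuity, $\dim\bar\Sigma(L)\le r$ for every $L$ meeting $V$. These facts persist if $V$ is shrunk further.

*Step 3: smoothness.* Let $\Pi(v)$ be the projector onto $P(v)$. Suppose that $\Pi\in H^\sigma_{loc}$ on some nonempty open subset of $V$, as is the case for $\sigma=0$. Choose a nonzero smooth $\psi\ge0$ with compact support in that subset.

The positive semidefinite matrix $\mathcal R(\psi\Pi)(L)$ is continuous in $L$ and has range in $\bar\Sigma(L)$. By (4.3), it has rank $r$ on a nonempty open set $\mathcal L'$ of lines meeting $V$. Therefore the projector $\Pi'(L)$ onto $\bar\Sigma(L)^\perp$ is continuous and belongs to $H^{\sigma+1/2}_{loc}$ on $\mathcal L'$. By continuity, $\bar\Sigma=\Sigma$ on $\mathcal G\cap\mathcal L'$.

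Choose a nonzero smooth $\psi'\ge0$ with compact support in $\mathcal L'$. The dual transform

$$T(\theta,y)=\int(\psi'\Pi')(y-\lambda\theta,\lambda)\,d\lambda$$

is continuous and belongs to $H^{\sigma+1}_{loc}$. For $v\in V$, its range lies in $P(v)^\perp$. By (4.1), equality holds at every $v\in V_0$ lying on a line with $\psi'>0$, and hence on a nonempty open subset of $V$. On that subset, $\Pi\in H^{\sigma+1}_{loc}$.

By induction and the Sobolev embedding theorem, we may shrink $V$ so that $\Pi$ is of class $C^m$.

*Step 4: rationality.* For $0\le j\le m$, put $Y_j(v,\lambda)=(\partial_\theta+\lambda\partial_y)^j\Pi(v)$. Its columns lie in $\bar\Sigma(L)$, where $L$ is the line through $v$ with slope $\lambda$.

On a generic $L$ meeting $V$, choose an open segment in $V$ on which each matrix $[Y_0,\dots,Y_j]$ has constant rank. Two consecutive ranks coincide. For that $j<m$, the range of $[Y_0,\dots,Y_j]$ is invariant under differentiation along the segment, so it is constant there. By (4.3), it equals $\Sigma(L)$.

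Consequently, on a nonempty open set of flags, $r$ fixed columns of $[Y_0,\dots,Y_m]$ form a basis $Y$ of $\bar\Sigma(L)$. The projector onto $\bar\Sigma(L)$ is $Y(Y^TY)^{-1}Y^T$. For fixed $v$, its entries are quotients of polynomials in $\lambda$ of degree at most $N=2m^2$, with nonvanishing denominator.

Choose two distinct abscissas $\theta_1,\theta_2$ from a box in this set of flags, and use $y_i=\alpha+\lambda\theta_i$ as coordinates for lines. On an open rectangle $\mathcal L''$, each entry $h(y_1,y_2)$ of the projector is rational of degree at most $N$ in each variable separately.

Fix distinct values $t_0,\dots,t_{2N}$ of $y_1$ in this rectangle. For polynomials $a,b$ of degree at most $N$ in $y_1$, consider the equations

$$a(t_i)=h(t_i,y_2)\,b(t_i),\qquad 0\le i\le2N .$$

These are $2N+1$ linear equations over $\mathbb R(y_2)$ in $2N+2$ unknowns. By Cramer's rule, there is a nonzero solution whose entries are polynomials in $y_2$ of bounded degree, and necessarily $b\ne0$. For fixed $y_2$, write $h=a'/b'$ with degrees at most $N$. The polynomial $ab'-a'b$ has $2N+1$ zeros, so $a=hb$ on $\mathcal L''$.

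Passing to a common denominator $b$, we obtain a polynomial matrix $R$ that equals $b$ times the projector on $\mathcal L''$. Its minors of order $r+1$ vanish identically, so $R$ has rank at most $r$ everywhere.

Let $O'$ be the set of points of $V$ lying on a line of $\mathcal L''$. For $v\in V_0\cap O'$, identity (1) holds for an interval of slopes, and hence for all slopes. It extends to $Z\cap O'$ by continuity. For generic $L$ meeting $O'$, of any slope, $b(L)\neq0$, so the span in (2) lies in the range of $R(L)$. That span has dimension at least $r$ by Lemma 4.1(2). This proves (2). $\square$

We now pass from this local statement to a bound at infinity. Let $\Omega=(0,1)\times(0,\infty)$, and let $e_m$ be the last coordinate vector of $\mathbb R^m$.

**Proposition 4.2.** *Let $u:\Omega\to\mathbb R^m$ be Borel measurable. Suppose that its first $m-1$ components are bounded, that its last component is a positive continuous function $\rho(y)$, and that $e_m\notin\operatorname{span}u(L\cap\Omega)$ for every line $L$. Then $\rho(y)=O(y^d)$ as $y\to\infty$, where $d$ depends only on $m$.*

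*Proof.* Extend $u$ by zero. Its restriction to some residual set $Z$ is continuous [5, Theorem 8.38]. Applying Proposition 4.1 to a countable base of $\Omega$ gives open sets $O_k$ with dense union in $\Omega$, and associated $R_k$ and $b_k$. By the Kuratowski–Ulam theorem, this union is dense in some vertical half-line $\ell=\{\theta_0\}\times(0,\infty)$. Let $K$ be the set of $k$ for which $O_k$ meets $\ell$.

Let $\mathcal E$ be the span over $\mathbb R(\alpha,\lambda)$ of the columns of all $R_k$ with $k\in K$. Choose a basis among these columns. It involves at most $m$ indices $k$, and a nonempty open set of steep lines meets all the corresponding $O_k$. For generic such $L$, the basis vectors evaluated at $L$ lie in $\operatorname{span}u(L\cap\Omega)$. It follows that $e_m\notin\mathcal E$.

Cramer's rule now gives a polynomial vector $c(\alpha,\lambda)$ with $c_m\ne0$ and $c^TR_k=0$ for all $k\in K$. Its degree is at most some $d$ depending only on $m$. By Proposition 4.1(1),

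$$b_k(L)\,c(L)^Tu(v)=0\qquad(k\in K,\ v\in Z\cap O_k,\ L\ni v).$$

Fix $\lambda_0$ such that none of $c_m(\cdot,\lambda_0)$ and $b_k(\cdot,\lambda_0)$ is the zero polynomial. With $\alpha=y-\lambda_0\theta$, we obtain

$$|c_m(\alpha,\lambda_0)|\,\rho(y)\le C(1+|\alpha|)^d$$

on a dense subset of each $O_k$ with $k\in K$, where $C$ does not depend on $k$. By continuity, this holds on $\ell$. Finally, $|c_m(\alpha,\lambda_0)|$ is bounded away from zero for large $\alpha$. $\square$

**4.3. The counterexamples.** For a positive, continuous and nondecreasing function $\rho$ on $[0,\infty)$, define the convex function

$$f_\rho(x)=\max_{0\le\theta\le1,\ y\ge0}\rho(y)\left(x_1+x_2\theta+x_3\theta^2+x_4y+x_5\theta y-y^2\right)\qquad(x\in\mathbb R^5).$$

The expression in parentheses is at most $\sqrt3\|x\|+\sqrt2\|x\|y-y^2$. This is at most $(1+\|x\|)^2$, and is negative for $y>2+2\|x\|$. Hence $f_\rho$ is finite, and

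$$\text{(4.4)}\qquad f_\rho(x)\le(1+\|x\|)^2\rho(2+2\|x\|).$$

**Theorem 4.1.** *For every $p$ there is $d$ such that, if $f_\rho$ has a $C^1$ representation in $\mathbb R^p$, then $\rho(y)=O(y^d)$ as $y\to\infty$. Consequently:*

(1) *For $\rho(y)=e^y$, the function $f_\rho$ has no $C^1$ representation.*

(2) *Let $\omega$ be positive and continuous on $[0,\infty)$, with $\omega(t)/t^k\to\infty$ as $t\to\infty$ for every $k$. Some finite convex function $f\le\omega(\|\cdot\|)$ on $\mathbb R^5$ has no $C^1$ representation.*

(3) *For every $p$, some finite semialgebraic convex function on $\mathbb R^5$ has a representation, but no $C^1$ representation in $\mathbb R^p$.*

*Proof.* Let $\Gamma$ be a labelling of $f_\rho$ in $\mathbb R^p$, given by Proposition 2.1. Each $v=(\theta,y)\in\Omega$ defines the affine minorant

$$s_v=\rho(y)(1,\theta,\theta^2,y,\theta y),\qquad q_v=\rho(y)y^2 .$$

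For a line $L=(\alpha,\lambda)$ meeting $\Omega$, put $z_L=(-\alpha^2,-2\alpha\lambda,-\lambda^2,2\alpha,2\lambda)$. At $x=z_L$, the quantity maximized in the definition of $f_\rho$ is $-\rho(y)(y-\alpha-\lambda\theta)^2$. Hence $f_\rho(z_L)=0$, and $\Delta_{z_L}(s_v,q_v)=0$ for all $v\in L\cap\Omega$.

By **L1** and **L2**, the labels of $(s_v,q_v)$ form a nonempty compact set, and this set-valued map of $v$ has a closed graph. It has a Borel selection $w(v)$ by the Kuratowski–Ryll-Nardzewski theorem [5, Theorem 12.13].

The first component of $s_v=A_{z_L}w(v)$ shows that $\rho(y)$ is an affine function of $w(v)$ on $L\cap\Omega$. So $u(v)=(w(v),1,\rho(y))$ satisfies the hypotheses of Proposition 4.2 with $m=p+2$. This proves the first assertion, and (1) follows.

For (2), take

$$\rho(y)=\inf\{\omega(t)/(1+t)^2:\ t\ge0,\ 2+2t\ge y\}.$$

This function is positive, continuous and nondecreasing, and it outgrows every power of $y$. The bound on $f_\rho$ follows from (4.4).

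For (3), take $\rho(y)=(1+y)^k$ with an integer $k>d$, and use (4.4) and Theorem 3.2. $\square$

## 5. Conclusion

Requirements (a)–(d) restrict the function $f$, although no restriction is visible on any compact subset of its domain. They can be met if $f$ is affine on no half-line, or is finite and of polynomial growth. They can fail for finite functions on $\mathbb R^5$ of arbitrarily slow superpolynomial growth.

Our positive results assert existence, and do not supply an efficient oracle for the functions $f_w$. We have not decided whether every function with a $C^1$ representation has a twice differentiable one, or whether counterexamples exist in fewer than five variables.

## APPENDIX A. PROOF OF THEOREM 2.2

We may assume that $\operatorname{dom}f^\sharp$ has nonempty interior. Indeed, let $\mathbb E_0$ be the subspace parallel to its affine hull, let $P$ be the projector onto $\mathbb E_0$, and fix $\hat s\in\operatorname{dom}f^\sharp$. Then $f(x)=f(Px)+\langle\hat s,x-Px\rangle$, and $(w,s,q)\mapsto(w,Ps,q)$ takes a sharp labelling of $f$ to one of $f|_{\mathbb E_0}$.

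Let $H$ and $F$ be as in Section 2.2. By Lemma 2.2, for each $z\in D$ there is $c_z>0$ such that

$$\text{(A.1)}\qquad H(s,w)\ge a_z(s)+c_z\|s-A_zw\| .$$

Consider the open set $U=\{(x,w):x\in D,\ \|w\|<2,\ F(x,w)<f(x)\}$.

**Lemma A.1.** *For each $(x_0,w_0)\in U$, there are $\eta\in(0,1)$ and a convex-concave $C^1$ function $G$ on $D\times\mathbb R^p$ with the following properties.*

(1) *$F\le G\le f$ on $D\times2\mathbb B$.*

(2) *Near $(x_0,w_0)$, the function $G$ is $C^2$, with $G<f$, $\nabla^2_{xx}G\succ0$ and $\nabla^2_{ww}G\prec0$.*

(3) *For $z\in D$, $w\in2\mathbb B$ and $\|\xi\|\le r_z$,*

$$G(z+\xi,w)\le f(z)+\langle A_zw,\xi\rangle+\eta^{-2}K_z\|\xi\|^3,$$

*where $r_z>0$ and $K_z$ do not depend on $(x_0,w_0)$.*

*Proof.* Put $4\eta=f(x_0)-F(x_0,w_0)\le1$. Choose $s^\circ\in\operatorname{int}\operatorname{dom}f^\sharp$ with $f^\sharp(s^\circ)<a_{x_0}(s^\circ)+\eta$. Let $\zeta$ be a supergradient of $F(x_0,\cdot)$ at $w_0$, and set

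$$g(w)=F(x_0,w_0)+2\eta+\langle\zeta,w-w_0\rangle-\tfrac{\eta}{25}\|w-w_0\|^2 .$$

Then $g\ge F(x_0,\cdot)+\eta$ on $3\mathbb B$. For $\delta>0$, define the jointly convex functions

$$H_1=(1-\eta)f^\sharp+\eta H,\qquad H_2(s,w)=\langle s,x_0\rangle+\delta\varphi_0(\|s-s^\circ\|)-g(w).$$

We first check that $H_2\le H$ for small $\delta$. For $s\in\operatorname{dom}f^\sharp$ and $w\in3\mathbb B$, let $\Theta=H(s,w)-\langle s,x_0\rangle+F(x_0,w)\ge0$. By (2.1) and (2.3), $\varphi_0(\|s-s^\circ\|)\le C(1+\Theta)$ for some $C$. Fixing $\delta\le\eta/C$, we get

$$H-H_2\ge\Theta+\eta-\delta C(1+\Theta)\ge0 .$$

Let $G_0(\cdot,w)$ be the conjugate of $\max\{H_1,H_2\}(\cdot,w)$. Then $G_0$ is convex-concave, and $F\le G_0\le f$.

We have $H_1\le f^\sharp+\eta$ and $H_2(s^\circ,w_0)=a_{x_0}(s^\circ)+2\eta>f^\sharp(s^\circ)+\eta$. Hence $H_2>H_1$ near $(s^\circ,w_0)$. It follows that, near $(x_0,w_0)$,

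$$\text{(A.2)}\qquad G_0(x,w)=g(w)+\langle s^\circ,x-x_0\rangle+\delta-\sqrt{\delta^2-\|x-x_0\|^2}<f(x).$$

We claim that $G_0(\cdot,w)$ is differentiable on $D$. Otherwise, $\max\{H_1,H_2\}(\cdot,w)$ is affine and subdifferentiable on a nondegenerate segment, with midpoint $\bar s$. Strict convexity of $H_2(\cdot,w)$ forces $H_2<H_1$ at $\bar s$, and hence near $\bar s$. So $H_1(\cdot,w)$ is subdifferentiable at $\bar s$ and affine on a smaller segment around $\bar s$. The same is then true of $H(\cdot,w)$, by convexity and the sum rule [10, Theorem 23.8]. A subgradient $x'$ at $\bar s$ is a subgradient along that segment. Thus $\partial_xF(x',w)$ contains the segment, contrary to Lemma 2.3.

For $N\ge1$, define

$$G(x,w)=\max_{w'\in2\mathbb B}\{G_0(x,w')-N\|w-w'\|^{3/2}\}.$$

This function is convex-concave and satisfies (1). The maximizer is unique and $\nabla_xG_0$ is jointly continuous, so $G$ is $C^1$ by Danskin's theorem.

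For $w\in2\mathbb B$, the maximizer satisfies $N\|w-w'\|^{3/2}\le1$. For large $N$, formula (A.2) therefore holds for $G$ near $(x_0,w_0)$, with $g$ replaced by $\tilde g(w)=\max_{w'\in\mathbb R^p}\{g(w')-N\|w-w'\|^{3/2}\}$. The conjugate of $-\tilde g$ is a strongly convex quadratic plus a positive multiple of $\|\cdot\|^3$. Hence $\tilde g$ is $C^2$ with negative definite Hessian, which proves (2).

If $\|\xi\|\le\eta c_z$, then (A.1) gives $G_0(z+\xi,w')\le f(z)+\langle A_zw',\xi\rangle$, whence

$$G(z+\xi,w)\le f(z)+\langle A_zw,\xi\rangle+\|A_z\|^3\|\xi\|^3 .$$

Choose $r_z$ such that $f$ has a Lipschitz constant $L_z$ on the ball of radius $r_z$ about $z$. If $\eta c_z\le\|\xi\|\le r_z$, then $G\le f$ gives

$$G(z+\xi,w)-f(z)-\langle A_zw,\xi\rangle\le(L_z+\|A_z\|)\|\xi\|\le(L_z+\|A_z\|)(\eta c_z)^{-2}\|\xi\|^3 .$$

This proves (3). $\square$

*Proof of Theorem 2.2.* If $U$ is empty, then $F(\cdot,0)=f$, and (A.1) shows that $f$ is locally affine, so $f_w=f$ will do. Assume that $U$ is nonempty.

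Choose functions $G_k$ from Lemma A.1, with constants $\eta_k$, such that the neighborhoods in (2) cover $U$. Choose $\beta_k>0$ with $\sum\beta_k=1$ and $\sum\beta_k\eta_k^{-2}<\infty$. On $D\times\operatorname{int}2\mathbb B$, put $\bar G=\sum\beta_kG_k$.

The $G_k$ are convex-concave and lie between $f-1$ and $f$, so their gradients are locally uniformly bounded. Thus $\bar G$ is $C^1$. We have $\bar G<f$ on $U$ and $\bar G=f$ elsewhere. There is also a positive continuous function $\mu$ on $U$ such that $\nabla^2_{xx}\bar G\succeq2\mu I$ and $\nabla^2_{ww}\bar G\preceq-2\mu I$ on $U$, in the sense of distributions.

Let $\{\chi_i\}_{i\ge1}$ be a locally finite smooth partition of unity on $U$ with compact supports. Let $\bar G_i$ be a mollification of $\bar G$ near the support of $\chi_i$, and put $e_i=\chi_i(\bar G_i-\bar G)$. Since $\bar G$ is $C^1$, a sufficiently small radius ensures that, on this support,

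$$\nabla^2_{xx}\bar G_i\succeq\mu I,\qquad\nabla^2_{ww}\bar G_i\preceq-\mu I,\qquad\|\nabla^2e_i-\chi_i\nabla^2(\bar G_i-\bar G)\|\le2^{-i}\mu,$$

$$|e_i|\le2^{-i}\min\{f-\bar G,\ \operatorname{dist}(\cdot,U^c)^3\}.$$

Here the expression inside the norm involves only $\bar G_i-\bar G$ and its first derivatives.

These bounds show that every partial sum of $\tilde F=\bar G+\sum_ie_i$ is convex-concave, and so is $\tilde F$. On $U$, the function $\tilde F=\sum_i\chi_i\bar G_i$ is smooth. Moreover, $f-2\le\tilde F\le f$, with $\tilde F=f$ off $U$. In particular, $\max_{w\in\mathbb B}\tilde F(\cdot,w)=f$.

It remains to consider a point $(z,w)\notin U$ with $z\in D$ and $\|w\|<2$. The convex function

$$\psi(\xi)=\tilde F(z+\xi,w)-f(z)-\langle A_zw,\xi\rangle$$

vanishes at $0$. By Lemma A.1(3) and the bound on $e_i$, it is at most a constant multiple of $\|\xi\|^3$ near $0$. Convexity then gives $\nabla\psi(0)=0$ and $\psi\ge0$, and shows that all subgradients of $\psi$ at $\xi$ are $O(\|\xi\|^2)$. Thus $\tilde F(\cdot,w)$ is differentiable throughout $D$, and its gradient is differentiable at $z$ with derivative zero.

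For $w\in\mathbb B$, extend $f_w=\tilde F(\cdot,w)$ by $+\infty$ outside $D$. It is closed, because $f_w\ge f-2$ and $f$ tends to $+\infty$ at each boundary point of $D$. The continuity requirements follow from Section 1.4, so (a)–(d) hold. $\square$
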